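\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Over-the-Air Estimation of Sparse Bernoulli Models: A Short Proof of the Minimax Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Zhan's theorem on minimax affine estimation of a sparse Bernoulli mean over a Gaussian multiple-access channel (MAC), and give a short, self-contained proof. One second-moment inequality bounds both the power and the error of the optimal scheme. Three applications of the Cauchy--Schwarz inequality give the matching lower bound. The argument treats all sparsity levels together, covers more schemes than the original proof, and corrects the noise threshold in the original statement. We also show that the theorem becomes false if schemes may mix coordinates without restriction. Finally, we recover the accompanying conditional mutual information privacy guarantee.
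\end{abstract}

\section{Introduction}
A wireless channel adds the signals of devices that transmit at the same time. A processor that wants an average of their data can therefore let the channel compute it. This idea has been used in federated learning to save bandwidth \cite{amiri} and to improve privacy \cite{seif}. For statistical estimation, the basic question is how small the worst-case error can be under a power constraint.

Lee, Barnes and \"Ozg\"ur answered this question for the product Bernoulli model with affine estimators \cite[Theorem~2]{lee}. Zhan extended their result to the $m$-sparse Bernoulli model \cite[Theorem~1]{zhan} and built private schemes on it. That proof is the only one we know for the sparse model. It expands the error of an estimator $\alpha Y+\beta\one$ as a quadratic in the parameter, and splits into cases according to the sign of the leading coefficient, the ranges of $\alpha$ and $\beta$, and the size of $m/d$. It then reduces to symmetric encoders and solves a separate optimization problem for the two signal levels. This takes four lemmas and three appendices.

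Our proof attaches one number to each scheme, its gain $a$. A small gain causes bias at the vertices of the parameter set. A large gain causes sampling variance at a constant parameter vector, and amplifies the channel noise. Each of these three effects is one application of Cauchy--Schwarz, and what remains is to compare two parabolas in $a$. We never compute the worst-case error of a general scheme, and we never optimize over the offset or the signal levels.

Some ingredients are known. The optimal scheme is that of \cite{lee,zhan}. Vertices and constant vectors already occur as the equality cases of \cite[Eq.~(15)]{zhan}. Shrinking a sample mean by $\sqrt n/(\sqrt n+1)$, so that squared bias and variance receive equal weights, goes back to Hodges and Lehmann \cite{hl}; see \cite{dykstra} for vector means. Our contribution is the lower bound through the gain. No result of these papers is used in the proof.

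The statement in \cite{zhan} needs two amendments. First, for $m<d/2$ its threshold between the two noise regimes is incorrect, although the formulas within each regime are right. Second, it speaks of arbitrary encoders and affine estimators, whereas its proof treats one two-level map applied to every coordinate, with scalar $\alpha$ and $\beta$. We allow the levels, $\alpha$ and $\beta$ to vary with the coordinate, and at high noise we allow every encoder. We also prove that neither remaining restriction can be dropped.

Section~II fixes the model. Section~III proves the minimax theorem and compares it with the printed statement. Section~IV treats privacy, and Section~V concludes.

\section{Problem Formulation}
There are $n$ users, holding independent samples $U_1,\dots,U_n$ from a distribution $p_\theta$ with $\theta\in\Theta\subseteq\mathbb R^d$. User $i$ sends $f(U_i)\in\mathbb R^s$ over $s$ channel uses, and the processor observes
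\begin{equation}
Y=\sum_{i=1}^n f(U_i)+Z,\qquad Z\sim\mathcal N(0,\sigma_0^2I_s),
\end{equation}
where $\sigma_0>0$ and $Z$ is independent of the samples. For a given $P>0$, every encoder must obey
\begin{equation}\label{power}
\E_\theta\|f(U_1)\|^2\le sP\quad\text{for all }\theta\in\Theta .
\end{equation}
A scheme $(\hat\theta,f)$ has error $R_\theta=\E_\theta\|\hat\theta(Y)-\theta\|^2$ at $\theta$, and worst-case error $R(\hat\theta,f)=\sup_{\theta\in\Theta}R_\theta$. Norms are Euclidean and $\one$ is the all-ones vector.

\begin{definition}
Let $1\le m\le d$ be integers. In the \emph{$m$-sparse Bernoulli model}, a sample has independent $\mathrm{Bernoulli}(\theta_j)$ coordinates, and $\Theta=\{\theta\in[0,1]^d:\sum_j\theta_j\le m\}$. The case $m=d$ is the \emph{product Bernoulli model}.
\end{definition}

As in \cite{zhan}, we take $s=d$ for these models.

\begin{definition}
An encoder is \emph{coordinatewise} if, for each $j$, $[f(u)]_j$ is a function of $u_j$ alone. An estimator is \emph{diagonal affine} if $\hat\theta(Y)=DY+\beta$ with $D$ a diagonal matrix and $\beta\in\mathbb R^d$.
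\end{definition}

Throughout we write
\begin{equation}
p=\min\Big\{\frac md,\frac12\Big\},\quad v=p(1-p),\quad \rho=\frac{\sigma_0^2}{n^2P},
\end{equation}
\begin{equation}
a_0=\frac{\sqrt n}{\sqrt n+1},\quad a_1=\frac1{1+\rho},\quad a^*=\min\{a_0,a_1\}.
\end{equation}
Note that $a_0\le a_1$ exactly when $\sigma_0^2\le n^{3/2}P$.

\section{Over-the-Air Estimation: Reduction to a Single Gain}
We first prove the theorem, and then relate it to the form in which it appears in \cite{zhan}.

\subsection{The Minimax Scheme}
\begin{theorem}\label{main}
In the $m$-sparse Bernoulli model, the scheme
\begin{align}
f^*(u)&=\sqrt{P/v}\,(u-p\one),\\
\hat\theta^*(Y)&=\alpha^*Y+p\one,\qquad \alpha^*=\frac{a^*}{n}\sqrt{\frac vP},
\end{align}
is minimax among schemes with a coordinatewise encoder and a diagonal affine estimator. Its worst-case error is
\begin{equation}\label{value}
R^*=\begin{cases}
\dfrac{dv}{(\sqrt n+1)^2}\Big(1+\dfrac{\sigma_0^2}{nP}\Big),&\sigma_0^2\le n^{3/2}P,\\[3mm]
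\dfrac{dv}{1+n^2P/\sigma_0^2},&\sigma_0^2\ge n^{3/2}P.
\end{cases}
\end{equation}
If $\sigma_0^2\ge n^{3/2}P$, it remains minimax when all encoders $f:\{0,1\}^d\to\mathbb R^d$ obeying \eqref{power} are allowed.
\end{theorem}

\begin{IEEEproof}
Consider the two parabolas
\[
h(a)=(1-a)^2+\rho a^2,\qquad k(a)=a^2/n+\rho a^2 .
\]
They meet at $a_0$, and $h$ has its minimum at $a_1$. Substitution shows that the right side of \eqref{value} is $dv\,h(a^*)$.

\emph{Upper bound.} Put $b=\|\theta-p\one\|^2$ and $t=\sum_j\theta_j(1-\theta_j)$. For every $\theta\in\Theta$,
\begin{align}
\E_\theta\|U_1-p\one\|^2&=b+t\notag\\
&=dp^2+(1-2p)\sum_j\theta_j\le dv,\label{moment}
\end{align}
because either $p=1/2$, or $p<1/2$ and $\sum_j\theta_j\le dp$. Thus $f^*$ obeys \eqref{power}. With $\bar U$ the sample mean, we have $\hat\theta^*=a^*\bar U+(1-a^*)p\one+\alpha^*Z$, so
\[
R_\theta=(1-a^*)^2\,b+\frac{(a^*)^2}{n}\,t+dv\rho\,(a^*)^2 .
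\]
Since $0\le a^*\le a_0$, we have $(a^*)^2/n\le(1-a^*)^2$. Now \eqref{moment} gives $R_\theta\le dv\,h(a^*)$.

\emph{Lower bound.} Choose a random vertex $V\in\Theta\cap\{0,1\}^d$ with mean $p\one$. If $m\le d/2$, take it uniform among vectors with $m$ ones. Otherwise take a fixed vector with $\lceil d/2\rceil\le m$ ones or its complement, each with probability $1/2$. Every coordinate of $W=V-p\one$ has mean $0$ and variance $v$.

Fix an encoder $f$ obeying \eqref{power} and an estimator $DY+\beta$ with $D$ diagonal. Let $R$ be their worst-case error, and define their \emph{gain} $a\in\mathbb R$ by
\begin{equation}\label{gain}
\E\langle Df(V),W\rangle=a\,dv/n .
\end{equation}
The channel noise adds $N=\sigma_0^2\tr D^2$ to the error at every $\theta$. We apply the Cauchy--Schwarz inequality $(\E\langle A,B\rangle)^2\le\E\|A\|^2\,\E\|B\|^2$ three times.

(1) When $\theta=V$, every sample equals $V$, so \eqref{power} gives $\|f(V)\|^2\le dP$. Hence
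\[
(a\,dv/n)^2=\big(\E\langle f(V),DW\rangle\big)^2\le dP\cdot v\tr D^2,
\]
which says that $N\ge dv\rho a^2$.

(2) When $\theta=V$, we also have $\hat\theta-\theta=S+DZ$ with $S=nDf(V)+\beta-V$. By \eqref{gain}, $\E\langle S,W\rangle=(a-1)dv$, so $\E\|S\|^2\ge dv(1-a)^2$. Averaging the error over $V$ gives
\begin{equation}\label{lowh}
R\ge\E\|S\|^2+N\ge dv\,h(a).
\end{equation}

(3) Suppose $f$ is coordinatewise. Take $\theta=p\one\in\Theta$ and put $T=Df(U_1)-\E Df(U_1)$. The left side of \eqref{gain} now depends only on the laws of the individual coordinates of $V$, and these are the same for $U_1$. Thus $\E\langle T,U_1-p\one\rangle=a\,dv/n$, so $\E\|T\|^2\ge dv\,a^2/n^2$. The error is at least the total variance of $\hat\theta$, and the users are independent, so
\begin{equation}\label{lowk}
R\ge n\,\E\|T\|^2+N\ge dv\,k(a).
\end{equation}

If $a_1\le a_0$, then \eqref{lowh} alone gives $R\ge dv\,h(a_1)$, for any encoder. If $a_0<a_1$, then $h(a)\ge h(a_0)$ for $a\le a_0$, and $k(a)\ge k(a_0)=h(a_0)$ for $a\ge a_0$. In both cases $R\ge dv\,h(a^*)$.
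\end{IEEEproof}

\begin{remark}
Nothing is gained by giving the users different encoders $f_i$ or independent private randomness. Replace each $f_i$ by $f(u)=\frac1n\sum_i\E f_i(u)$, where the expectation is over that randomness. This keeps the mean of $\hat\theta$ and the coordinatewise property. By Jensen's inequality it preserves \eqref{power} and does not increase the total variance of $\hat\theta$.
\end{remark}

\subsection{Comparison with the Original Statement}
For $m\ge d/2$ we have $p=1/2$ and $v=1/4$. The scheme and its error are then those of the product Bernoulli model, which is part (1) of \cite[Theorem~1]{zhan}.

For $m\le d/2$, the two levels of $f^*$ are $-\sqrt{mP/(d-m)}$ and $\sqrt{(d-m)P/m}$, as in \cite[Eq.~(9)]{zhan}. Moreover,
\begin{align*}
\sqrt{\frac{d-m}m}+\sqrt{\frac m{d-m}}&=\frac1{\sqrt v},\\
\sqrt{\frac{d-m}m}-\sqrt{\frac m{d-m}}&=\frac{1-2p}{\sqrt v}.
\end{align*}
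With these identities the offset in \cite[Eq.~(10)]{zhan} reduces to $p$. Equations (11)--(12) there become our $\alpha^*$ and $R^*$ for $a^*=a_0$, and (13)--(14) become those for $a^*=a_1$. This recovers every formula of part (2).

The threshold printed there is $\sigma_0^2=4v\,n^{3/2}P$, and the factor $4v$ must be removed. For example, take $n=m=P=1$, $d=4$ and $\sigma_0^2=4/5$. The printed rule selects the gain $a_1=5/9$ and claims worst-case error $1/3$. That scheme has error $dv\,k(5/9)=5/12$ at $\theta=p\one$, while $R^*=27/80$. The corrected threshold is also the one that follows from \cite[Lemma~3]{zhan}, when its parameter $C$ is set to half the distance between the two levels.

Our class of schemes contains the class treated by the proof in \cite{zhan}. The wording of that theorem could also be read as allowing schemes that mix coordinates freely. Under this reading it is false.

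\begin{proposition}\label{mix}
Let $m\le d/2$.\\
(1) For every $\sigma_0>0$, the encoder $f^*$ with some non-diagonal affine estimator has worst-case error below $R^*$.\\
(2) If $\sigma_0^2<n^{3/2}P$, some invertible affine encoder obeying \eqref{power}, with an estimator $\alpha Y+\beta\one$ for scalars $\alpha,\beta$, has worst-case error below $R^*$.
\end{proposition}

The proof is in the Appendix and is not needed for Theorem~\ref{main}. Together, the two results show that for $m\le d/2$ and diagonal affine estimators, $f^*$ is optimal among all encoders if and only if $\sigma_0^2\ge n^{3/2}P$.

\section{Private Estimation: Conditional Mutual Information}
For completeness we also prove the privacy guarantee \cite[Theorem~2]{zhan}. The construction is Zhan's. We replace the appeal to Gaussian channel capacity by the standard variational bound on mutual information, so the encoder need not be invertible. Information is measured in nats.

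\subsection{Adding Local Noise}
Given $\epsilon>0$, set
\[
\sigma_{pri}^2=\max\Big\{\frac{sP-2\epsilon\sigma_0^2}{2\epsilon n+s},0\Big\},
\]
and let $P'=P-\sigma_{pri}^2>0$ and $\tau=\sigma_0^2+n\sigma_{pri}^2$.

\begin{theorem}\label{private}
For any family of distributions, let $(\hat\theta,f)$ be a deterministic scheme that obeys the power constraint $P'$ and has worst-case error $R'$ at noise variance $\tau$. Let each user add independent $\mathcal N(0,\sigma_{pri}^2I_s)$ noise to $f(U_i)$. At channel noise variance $\sigma_0^2$, the resulting scheme obeys the power constraint $P$, has worst-case error $R'$, and satisfies
\begin{equation}
I_\theta\big(Y;U_i\mid (U_l)_{l\ne i}\big)\le\epsilon\quad\text{for all }i\text{ and }\theta .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The local noise adds $\sigma_{pri}^2$ to the power. The output is $Y=\sum_lf(U_l)+G$ with $G\sim\mathcal N(0,\tau I_s)$, so the error is $R'$. By independence, the conditional mutual information equals $I_\theta(f(U_i)+G;U_i)$. For any distribution $Q$,
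\[
\E\,\mathrm{KL}(P_{B|A}\|Q)=I(A;B)+\mathrm{KL}(P_B\|Q)\ge I(A;B).
\]
Taking $Q=\mathcal N(0,\tau I_s)$ gives
\[
I_\theta(f(U_i)+G;U_i)\le\frac{\E_\theta\|f(U_i)\|^2}{2\tau}\le\frac{sP'}{2\tau}.
\]
This is at most $\epsilon$, since the choice of $\sigma_{pri}^2$ gives
\begin{equation}\label{ratio}
\tau/P'=\max\{\sigma_0^2/P,\ s/(2\epsilon)\}.
\end{equation}
\end{IEEEproof}

\subsection{Error of the Private Scheme}
Taking $(\hat\theta,f)$ minimax at power $P'$ and noise variance $\tau$ gives the $\epsilon$-robust scheme of \cite{zhan}. The value \eqref{value} depends on noise and power only through their ratio, so \eqref{ratio} yields the following.

\begin{corollary}
In the $m$-sparse Bernoulli model, the $\epsilon$-robust scheme built from Theorem~\ref{main} has worst-case error \eqref{value}, with $\sigma_0^2/P$ replaced by $\max\{\sigma_0^2/P,\,d/(2\epsilon)\}$ in both the formulas and the threshold.
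\end{corollary}

\section{Conclusion}
The minimax theorem for sparse Bernoulli estimation over a Gaussian MAC follows from one moment inequality and three applications of Cauchy--Schwarz. Sparsity enters the error only through the factor $v$, and the two noise regimes meet at $\sigma_0^2=n^{3/2}P$ for every $m$. We have not determined the minimax error for non-diagonal estimators, or for encoders that mix coordinates at low noise. For $m\le d/2$, both are strictly smaller than $R^*$.

\begin{thebibliography}{9}
\bibitem{amiri}
M.~M. Amiri and D.~G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' \emph{IEEE Transactions on Signal Processing}, vol.~68, pp. 2155--2169, 2020.

\bibitem{seif}
M.~Seif, R.~Tandon, and M.~Li, ``Wireless federated learning with local differential privacy,'' arXiv:2002.05151, 2020.

\bibitem{lee}
C.-Z. Lee, L.~P. Barnes, and A.~\"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.

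\bibitem{zhan}
W.~Zhan, ``Strong privacy and utility guarantee: Over-the-air statistical estimation,'' arXiv:2010.13531, 2020.

\bibitem{hl}
J.~L. Hodges, Jr. and E.~L. Lehmann, ``Some problems in minimax point estimation,'' \emph{Annals of Mathematical Statistics}, vol.~21, no.~2, pp. 182--197, 1950.

\bibitem{dykstra}
R.~Dykstra, ``Minimax estimation of a mean vector for distributions on a compact set,'' \emph{ASTIN Bulletin}, vol.~20, no.~2, pp. 173--180, 1990.
\end{thebibliography}

\appendices
\section{Proof of Proposition~\ref{mix}}
Here $p=m/d$. We shrink slightly more in the direction $\one$ than in the others. Let $J=\one\one^{\mathsf T}/d$ and $M=I_d-\eta J$ with $0<\eta<1$. Then $M$ is an invertible contraction, and each of its columns has squared norm
\[
\kappa=1-(2\eta-\eta^2)/d<1 .
\]
Take $a\in[0,1]$ with $\kappa a^2/n\le(1-a)^2$, and put $\alpha=(a/n)\sqrt{v/P}$ and $\beta=(1-a\eta)p$. For part (1), use the encoder $f^*$ and the estimator $\alpha MY+\beta\one$. For part (2), use the encoder $Mf^*$ and the estimator $\alpha Y+\beta\one$. Both encoders obey \eqref{power}.

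Apart from channel noise, both estimates equal $aM\bar U+(1-a)p\one$. With $b$ and $t$ as in \eqref{moment}, this vector has total variance $\kappa a^2t/n\le(1-a)^2t$ and bias
\[
(1-a)(p\one-\theta)-a\eta J\theta .
\]
On $\Theta$ we have $\|J\theta\|^2\le d$ and
\[
\langle p\one-\theta,J\theta\rangle=\frac1d\Big(m-\sum_j\theta_j\Big)\sum_j\theta_j\ge0,
\]
so the squared bias is at most $(1-a)^2b+d\eta^2$. By \eqref{moment}, the worst-case error satisfies
\begin{equation}\label{mixrisk}
R\le dv(1-a)^2+d\eta^2+N,
\end{equation}
where the noise term is $N=\kappa\,dv\rho a^2$ in part (1) and $N=dv\rho a^2$ in part (2).

(1) Take $a=a^*$. Then \eqref{mixrisk} reads
\[
R\le R^*-(2\eta-\eta^2)\,v\rho\,(a^*)^2+d\eta^2,
\]
which is less than $R^*$ for small $\eta>0$.

(2) Take $a=a(\eta)=\sqrt n/(\sqrt n+\sqrt\kappa)$, for which $\kappa a^2/n=(1-a)^2$. Then \eqref{mixrisk} reads $R\le dv\,h(a(\eta))+d\eta^2$. We have $a(0)=a_0$ and $a'(0)>0$, while $h'(a_0)<0$ because $a_0<a_1$. The bound therefore equals $R^*$ at $\eta=0$ and has negative derivative there, so $R<R^*$ for small $\eta>0$. \hfill$\blacksquare$

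\end{document}
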